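\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EMD}{E_{\mathrm{MD}}}
\newcommand{\Dc}{D_{\mathrm{c}}}
\newcommand{\Dm}{D_{\mathrm{m}}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\dle}{\mathrel{\dot{\le}}}
\newcommand{\dge}{\mathrel{\dot{\ge}}}

\title{The Jensen Gap of the Soft-Covering Test:\\
Its Decay Rate, and a Breakdown under Mismatch}
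\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merhav has shown that typical and average fixed-composition codes have the same
false-alarm (FA) and missed-detection (MD) exponents in the Neyman--Pearson test
associated with soft covering. We establish two limits of this equivalence, for
discrete memoryless channels with positive transition probabilities.
The first concerns the matched test at rate $R$, for almost every threshold in an
explicit range that contains $(0,I(X;Y)-R)$. We show that the Jensen gap
$\log\E\beta_n-\E\log\beta_n$ of the MD probability is exponentially small, and
we prove a matching lower bound, which gives its exact single-letter exponent.
In the part of the range where both error exponents are positive, the FA gap is
no larger on the exponential scale. We also find the exact exponent of the
deviation of $\beta_n$ from its mean for a typical code.
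The second limit concerns mismatched tests. We derive the typical-code exponent
of the probability of \emph{detection}, apart from two boundary thresholds, and
show that it can exceed the average-code exponent by an arbitrarily large amount.
For binary alphabets, the two exponents differ at some rate and threshold if and
only if the assumed channel has the wrong polarity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Soft covering is the approximation of a channel output distribution by the
response of the channel to a randomly chosen codeword. It originates with
Wyner~\cite{Wyner} and Han and Verd\'u~\cite{HV}. For random codes of rate
$R>I(X;Y)$, the exact exponent of the approximation error is known for relative
entropy~\cite{PTM} and for total variation~\cite{YC}.

Merhav~\cite{Companion} recast soft covering as a Neyman--Pearson test between the
code-induced output and the i.i.d.\ output. He found the \emph{annealed}
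(average-code) exponents of the false-alarm (FA) probability $\alpha_n$ and the
missed-detection (MD) probability $\beta_n$. In~\cite{Merhav} he showed that
almost every code has these same exponents, even if the detector assumes the wrong
channel. In channel coding, by contrast, the \emph{quenched} (typical-code)
exponent is strictly larger than the annealed one at low rates~\cite{BF,TRC}.

This equivalence says that the \emph{Jensen gap} $\log\E\beta_n-\E\log\beta_n$ is
$o(n)$, and it raises two questions. How small is the gap? And does the
equivalence also hold for the detection probability $1-\beta_n$, which is the
quantity of interest when the MD exponent is zero? We address both questions for
channels with positive transition probabilities.

Theorem~\ref{thm:gap} treats the matched test, for almost every threshold $\tau$
in a range that contains $(0,I(X;Y)-R)$. It gives
\[
\log\E\beta_n-\E\log\beta_n=e^{-nG+o(n)},
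\]
where $G$ has a single-letter expression and $R<G<\infty$. The bound $o(n)$ can
thus be improved to a quantity exponentially smaller than the reciprocal of the
codebook size, and the exponent $G$ cannot be increased. The theorem also gives
the exact exponent of $|\log\beta_n-\log\E\beta_n|$ for a typical code. At low
rates this exponent exceeds $G/2$, and almost every code is slightly
\emph{worse} than the average.

Theorem~\ref{thm:power} and Proposition~\ref{prop:gap} answer the second question
in the negative. We derive the quenched exponent of the detection probability of
the mismatched test of~\cite{Merhav}. It equals the annealed exponent in the
matched case, but under mismatch the difference can be arbitrarily large. As a
by-product, the equivalence for the FA probability is destroyed by an arbitrarily
small leakage of the codeword into the null hypothesis.

Earlier concentration results for soft covering~\cite{Cuff,LCV} give upper bounds
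on the approximation error of a random code, or on its deviation from the mean.
They do not determine the size of the fluctuations. Concentration for channel
codes is studied in~\cite{TMWG,TCFG}. The constraint $I_Q(X;X')\le2R$ in
Theorem~\ref{thm:power} is the familiar one from typical random
codes~\cite{BF,TRC}. The annealed half of that theorem is a type-enumeration
result of the kind obtained by Weinberger and Merhav~\cite{WM}, and is included
for comparison. For Theorem~\ref{thm:gap}, the main step is to reduce the
fluctuations of $\beta_n$ to those of a sum over pairs of codewords. We control
the remainder by an $L^p$ form of the iterated Efron--Stein
inequality~\cite{ES,Houdre}, and bound the pair sum from below using the
anti-concentration theorem of Meka, Nguyen and Vu~\cite{MNV}.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:gap} states and
proves the result for the matched test, and Section~\ref{sec:disc} interprets it.
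Section~\ref{sec:mis} treats mismatched detection, and Section~\ref{sec:conc}
concludes.

\section{Setup and Notation Conventions}
\label{sec:setup}

The alphabets are finite. The true channel $W$ and the assumed channel $\tilde W$
have strictly positive entries throughout. The input distribution $P_X$ has full
support and rational entries, and $n$ runs over the lengths for which it is a
type. The output marginals under $W$ and $\tilde W$ are $P_Y$ and $\tilde P_Y$,
and $I(X;Y)$ is the mutual information of $P_X\otimes W$. Boldface letters denote
sequences of length $n$, and logarithms are natural. We write $a_n\dle b_n$ if
$\limsup\frac1n\log(a_n/b_n)\le0$, and $a_n\doteq b_n$ if this holds in both
directions.

The codebook $\calC$ consists of $M=\lceil e^{nR}\rceil$ independent codewords
$\bx_1,\dots,\bx_M$, uniform on the type class $\calT(P_X)$, where $R>0$.
Expectations and norms $\|\cdot\|_p$ are taken over $\calC$. Under $\calH_0$, the
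observation $\by$ has law $P_Y^{\otimes n}$. Under $\calH_1$, it is the output of
$W^n$ for a uniformly chosen codeword. Define the \emph{weight}
\[
w(\bx,\by)\dfn\frac{\tilde W^n(\by|\bx)}{Me^{n\tau}\tilde P_Y^{\otimes n}(\by)} .
\]
The test of~\cite{Merhav} with threshold $\tau$ \emph{accepts} $\by$, that is,
decides for $\calH_1$, if $\sum_m w(\bx_m,\by)\ge1$. Its FA and MD probabilities
for the codebook $\calC$ are $\alpha_n$ and $\beta_n$. The test is
\emph{matched} if $\tilde W=W$.

All distributions $Q_{XY}$ and $Q_{XX'Y}$ below satisfy $Q_X=Q_{X'}=P_X$. Put
\[
g(x,y)\dfn\log\frac{\tilde W(y|x)}{\tilde P_Y(y)},\quad
g(Q_{XY})\dfn\sum_{x,y}Q_{XY}(x,y)g(x,y),\quad
\gmax\dfn\max_{Q_{XY}}g(Q_{XY}),
\]
and $\theta\dfn\tau+R$. A pair of joint type $Q_{XY}$ has weight between
$\frac12e^{n[g(Q_{XY})-\theta]}$ and $e^{n[g(Q_{XY})-\theta]}$. Since
$\sum_xP_X(x)e^{g(x,y)}=1$ for every $y$, we have $g(Q_{XY})\le I_Q(X;Y)$, with
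equality at $P_X\otimes\tilde W$. As in~\cite{Merhav}, let
$\Dm(Q_Y)=D(Q_Y\|P_Y)$ and $\Dc(Q_{XY})=D(Q_{Y|X}\|W|P_X)$. For $Q=Q_{XX'Y}$,
define
\[
J(Q)\dfn I_Q(X;X'),\qquad \Gamma(Q)\dfn D(Q_{Y|XX'}\|W|Q_{XX'}),
\]
where $W$ acts on $X$. Both functions are continuous and convex. Their sum,
\begin{equation}
\Gamma(Q)+J(Q)=\Dc(Q_{XY})+I_Q(X';X,Y),
\label{eq:sum}
\end{equation}
is the divergence of $Q$ from $P_X(x)P_X(x')W(y|x)$, so it is strictly convex.

We use the method of types freely. Up to polynomial factors, two random codewords
have joint type $Q_{XX'}$ with probability $e^{-nJ(Q)}$. If the first of them is
then sent over $W^n$, the triple has type $Q$ with probability $e^{-n\Gamma(Q)}$.
When a fixed distribution is used as a type, we mean a sequence of types that
converges to it. Almost-sure statements follow from the Borel--Cantelli lemma, so
they hold for any coupling of the codebooks of different lengths.

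Coordinate permutations act transitively on $\calT(P_X)$. This has the following
consequence.
\begin{quote}
\textbf{(S)} If a function $f$ of the codewords is unchanged when one coordinate
permutation is applied to all of them, then $\E\{f|\bx_m\}$ is constant. In
particular, the joint types of distinct unordered pairs of codewords are pairwise
independent.
\end{quote}

\section{The Jensen Gap of the Matched Test}
\label{sec:gap}

In this section $\tilde W=W$, and the threshold satisfies
\begin{equation}
\Delta_{\max}(R)<\tau<\gmax-R,\qquad
\Delta_{\max}(R)\dfn\max_{I_Q(X;Y)\le R}\{g(Q_{XY})-I_Q(X;Y)\}.
\label{eq:range}
\end{equation}
Since $\Delta_{\max}(R)\le0$ and $\gmax\ge I(X;Y)$, this range contains the
tradeoff interval $(0,I(X;Y)-R)$ of~\cite{Companion}.

Call $\tau$ \emph{regular} if, for every $K$ and all large $n$, no sum of at most
$K$ values of $w$ (with repetitions) lies in $[1-e^{-\sqrt n},1)$. For given $R$
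and $K$ there are polynomially many such sums, and each excludes an interval of
thresholds of length $O(e^{-\sqrt n})$. By the Borel--Cantelli lemma, for every
$R$, Lebesgue-almost every $\tau$ is regular.

Let $\calQ_\theta\dfn\{Q_{XX'Y}:\ g(Q_{XY})\le\theta\le g(Q_{X'Y})\}$, and let
$Q^\circ$ be the unique minimizer of $\Gamma+J$ on $\calQ_\theta$. Note that
$Q^\circ$ depends on $(\tau,R)$ only through $\theta$. Define
\begin{align}
\EMD&\dfn\min_{g(Q_{XY})\le\theta}\Dc(Q_{XY}),\\
G&\dfn\min_{Q\in\calQ_\theta}\{2\Gamma(Q)+J(Q)\}-2\EMD,\\
F&\dfn\min_{Q\in\calQ_\theta}\Bigl\{\Gamma(Q)+\max\bigl\{\tfrac12J(Q),\,J(Q)-R\bigr\}\Bigr\}.
\end{align}
In the range~\eqref{eq:range}, $\EMD$ is the MD exponent, as the proof will confirm.

\begin{theorem}
\label{thm:gap}
Let $\tilde W=W$ be positive, let $R>0$, and let $\tau$ be a regular threshold
satisfying~\eqref{eq:range}.
\begin{enumerate}[label=(\roman*)]
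\item We have $R<G<\infty$ and
\[
\log\E\beta_n-\E\log\beta_n\doteq\frac{\Var\beta_n}{(\E\beta_n)^2}\doteq e^{-nG}.
\]
\item If also $\tau<I(X;Y)-R$, then $\log\E\alpha_n-\E\log\alpha_n\dle e^{-nG}$.
Hence the larger of the two Jensen gaps has exponent exactly $G$.
\item In probability,
\[
-\frac1n\log\bigl|\log\beta_n-\log\E\beta_n\bigr|\longrightarrow F-\EMD.
\]
\item We have $J(Q^\circ)>0$. If $R<\frac12J(Q^\circ)$, then $F-\EMD>G/2$, and
almost surely $\beta_n>\E\beta_n$ for all large $n$.
\end{enumerate}
\end{theorem}

The proof works with $L^p$ norms. For $p\in[1,2]$, let
\begin{equation}
F_p\dfn\min_{Q\in\calQ_\theta}\Bigl\{\Gamma(Q)+R+\frac{J(Q)-2R}{p}\Bigr\}.
\label{eq:Fp}
\end{equation}
The objective is convex in $Q$ and affine in $1/p$. Using the minimax theorem for
the second identity, we get
\begin{equation}
G=2(F_2-\EMD),\qquad F=\max_{1\le p\le2}F_p.
\label{eq:minimax}
\end{equation}

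\subsection{Reduction to pairs of codewords}

If $I_Q(X;Y)\le R$, then $g(Q_{XY})\le R+\Delta_{\max}(R)<\theta$. By compactness,
there is an $\eta\in(0,\tau-\Delta_{\max}(R))$ such that
\begin{equation}
g(Q_{XY})\ge\theta-\eta\ \Longrightarrow\ I_Q(X;Y)\ge R+\eta.
\label{eq:sparse}
\end{equation}
Considering $I_Q(X;Y)\le R$ and $I_Q(X;Y)>R$ separately, we also have
\begin{equation}
g(Q_{XY})<\theta-\eta\ \Longrightarrow\ g(Q_{XY})-I_Q(X;Y)\le\tau-\eta.
\label{eq:small}
\end{equation}
Given $\by$, call a codeword \emph{large} if its joint type with $\by$ has
$g\ge\theta-\eta$, and \emph{small} otherwise. By~\eqref{eq:sparse}, the expected
number of large codewords is $\dle e^{-n\eta}$. By~\eqref{eq:small}, so is the
expected total weight of the small ones. Both bounds are uniform in $\by$.

Define $a\dfn\one\{w\ge e^{-2\sqrt n}\}$, $b\dfn\one\{w<1\}$ and $\hat w\dfn aw$.
A subscript $m$ denotes evaluation at $(\bx_m,\by)$. A codeword with $a=1$ is
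called \emph{heavy}. Heavy codewords are large once $n$ is large, and so
\begin{equation}
\delta_n\dfn M\max_{\by}\E\{a_1+w_1b_1\}\dle e^{-n\eta}.
\label{eq:delta}
\end{equation}
Let $\hat\alpha_n$ and $\hat\beta_n$ be the error probabilities of the test that
uses $\hat w$ in place of $w$.

\begin{lemma}
\label{lem:heavy}
$\|\alpha_n-\hat\alpha_n\|_2$ and $\|\beta_n-\hat\beta_n\|_2$ decay faster than
any exponential.
\end{lemma}

\begin{proof}
Fix $K$, $\by$ and $\bx_1$. The probability that $K$ or more of the other
codewords are large is $\dle e^{-nK\eta}$. Each small weight is at most
$e^{-n\eta}$. By the Chernoff bound, the small weights sum to more than
$e^{-n\eta/2}$ with doubly exponentially small probability.

Outside these two events, at most $K$ codewords are large. The weights of the
non-heavy codewords then sum to at most
$Ke^{-2\sqrt n}+e^{-n\eta/2}\le e^{-\sqrt n}$. By regularity, the sum of the heavy
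weights is either at least $1$ or below $1-e^{-\sqrt n}$. So the two tests agree
at $\by$. Averaging over $(\bx_1,\by)$ under each hypothesis shows that
$\E|\alpha_n-\hat\alpha_n|$ and $\E|\beta_n-\hat\beta_n|$ are $\dle e^{-nK\eta}$.
The differences are bounded by $1$, and $K$ is arbitrary.
\end{proof}

The probability that $\bx'$ turns a miss of the transmitted word $\bx$ into a
detection is
\[
h(\bx,\bx')\dfn\sum_{\by}W^n(\by|\bx)\,
\one\{\hat w(\bx,\by)<1\le\hat w(\bx,\by)+\hat w(\bx',\by)\}.
\]
We also need the two kernels
\begin{align*}
\bar h(\bx,\bx')&\dfn\sum_{\by}W^n(\by|\bx)\,b(\bx,\by)\,a(\bx',\by),\\
k_0(\bx,\bx')&\dfn Me^{n\tau}\sum_{\by}P_Y^{\otimes n}(\by)\,a(\bx,\by)\,a(\bx',\by).
\end{align*}
Moments of a kernel refer to two independent codewords.

\begin{lemma}
\label{lem:kernel}
For $p\in[1,2]$, we have $\|k_0\|_p\dle\|\bar h\|_p\doteq\|h\|_p\doteq M^{1-2/p}e^{-nF_p}$.
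\end{lemma}

\begin{proof}
Let $\phi=\min_{\calQ_\theta}(J+p\Gamma)$, so that
$e^{-n\phi/p}\doteq M^{1-2/p}e^{-nF_p}$. Since $h\le\bar h$, the method of types
and compactness give $\E h^p\le\E\bar h^p\dle e^{-n\phi}$.

For the converse, let $Q^\dagger$ have $g(Q^\dagger_{X'Y})=\gmax$, with $X$
independent of $(X',Y)$. By~\eqref{eq:range} and~\eqref{eq:sparse}, $Q^\dagger$
satisfies both constraints of $\calQ_\theta$ strictly. So does any
$Q\in\calQ_\theta$ after it is mixed with a little of $Q^\dagger$. Triples of such
a type have $w(\bx,\by)<1\le w(\bx',\by)$ for large $n$, and are counted by $h$.
Hence $\E h^p\dge e^{-n\phi}$.

For $k_0$, put $\Gamma_0(Q)=D(Q_{Y|XX'}\|P_Y|Q_{XX'})=\Gamma(Q)+g(Q_{XY})$. Then
\[
\E k_0^p\dle\exp\{-n\min[J+p\Gamma_0-p\theta]\},
\]
where the minimum is subject to $g(Q_{XY})\ge\theta$ and $g(Q_{X'Y})\ge\theta$.
The objective is convex and symmetric in $X,X'$. Its unconstrained minimum is at
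$P_X\times P_X\times P_Y$, where $g<\theta$. Moving a minimizer towards this
point, we may assume that one constraint is an equality, and by symmetry that
$g(Q_{XY})=\theta$. Then $Q\in\calQ_\theta$, and the objective equals
$J+p\Gamma\ge\phi$.
\end{proof}

The next lemma is a second-order inequality of Efron--Stein type. Its proof uses
the von Bahr--Esseen inequality~\cite{vBE}: martingale differences $d_j$ satisfy
$\E|\sum_jd_j|^p\le2\sum_j\E|d_j|^p$ for $p\in[1,2]$.

\begin{lemma}
\label{lem:ES}
Let $f$ be a symmetric function of $\bx_1,\dots,\bx_M$ such that $\E\{f|\bx_1\}$
is constant. Let $\nabla=f-f'-f''$, where $f'$ does not depend on $\bx_1$ and
$f''$ does not depend on $\bx_2$. Then
$\|f-\E f\|_p\le8M^{2/p}\|\nabla\|_p$ for $p\in[1,2]$.
\end{lemma}

\begin{proof}
Let $\partial_jf$ be $f$ minus its average over $\bx_j$. Then $f-\E f$ is the sum
of the martingale differences $d_j=\E\{\partial_jf|\bx_1,\dots,\bx_j\}$. Since
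$\E\{d_j|\bx_j\}=0$, each $d_j$ is itself the sum over $i<j$ of the martingale
differences $\E\{\partial_i\partial_jf|\bx_j,\bx_1,\dots,\bx_i\}$. Two applications
of the von Bahr--Esseen inequality, followed by Jensen's inequality, give
$\E|f-\E f|^p\le2M^2\E|\partial_1\partial_2f|^p$. Finally,
$\|\partial_1\partial_2f\|_p=\|\partial_1\partial_2\nabla\|_p\le4\|\nabla\|_p$.
\end{proof}

\begin{lemma}
\label{lem:pair}
Let $U\dfn\sum_{m\ne m'}h(\bx_m,\bx_{m'})$. For $p\in[1,2]$,
\begin{align}
\bigl\|\beta_n-\E\beta_n+(U-\E U)/M\bigr\|_p&\dle e^{-n(F_p+\eta/2)},\label{eq:rem}\\
\|U-\E U\|_p/M&\dle e^{-nF_p},\label{eq:Up}\\
e^{n\tau}\|\alpha_n-\E\alpha_n\|_p&\dle e^{-nF_p}.\label{eq:alphap}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heavy}, we may work with $\hat\alpha_n$ and $\hat\beta_n$. For a
function $f(\calA)$ of the codewords indexed by $\calA\subseteq[M]=\{1,\dots,M\}$,
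with $w$ kept fixed, take
\[
\nabla=f([M])-f([M]\setminus\{1\})-f([M]\setminus\{2\})+f([M]\setminus\{1,2\}).
\]
By (S), Lemma~\ref{lem:ES} applies to each function considered below. For $U$,
$\nabla=h(\bx_1,\bx_2)+h(\bx_2,\bx_1)$. For $\hat\alpha_n$, an output contributes
to $\nabla$ only if $a_1a_2=1$, so $|\nabla|\le k_0(\bx_1,\bx_2)/(Me^{n\tau})$.
Lemma~\ref{lem:kernel} now gives~\eqref{eq:Up} and~\eqref{eq:alphap}.

For~\eqref{eq:rem}, let
$f(\calA)=\sum_{m\in\calA}\sum_{\by}W^n(\by|\bx_m)\rho_m(\calA)$, where
\[
\rho_m(\calA)=\one\Bigl\{\sum_{l\in\calA}\hat w_l<1\Bigr\}-b_m
+\sum_{l\in\calA\setminus\{m\}}\one\{\hat w_m<1\le\hat w_m+\hat w_l\}.
\]
Then $f([M])$ equals $M\hat\beta_n+U$ minus a constant. Note that
$\rho_m(\calA)=0$ if $b_m=0$, or if at most one codeword indexed by
$\calA\setminus\{m\}$ is heavy.

The term $m=1$ enters $\nabla$ through $\rho_1([M])-\rho_1([M]\setminus\{2\})$.
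This difference lies in $[-1,1]$, and it vanishes unless $b_1a_2a_l=1$ for some
$l\ge3$. The term $m=2$ is symmetric. For $m\ge3$, the second difference of
$\rho_m$ lies in $[-1,1]$ and vanishes unless $b_ma_1a_2=1$. Writing
$k(i;j,l)=\sum_{\by}W^n(\by|\bx_i)b_ia_ja_l$, we obtain
\begin{equation}
|\nabla|\le\sum_{l\ge3}k(1;2,l)+\sum_{l\ge3}k(2;1,l)+\sum_{l\ge3}k(l;1,2).
\label{eq:three}
\end{equation}
Given $\bx_1,\bx_2$, each sum has independent non-negative terms $Z_l$. Such terms
satisfy
\[
\E\Bigl(\sum_lZ_l\Bigr)^p
\le\sum_l\E\Bigl\{Z_l\Bigl[Z_l^{p-1}+\Bigl(\sum_{j\ne l}Z_j\Bigr)^{p-1}\Bigr]\Bigr\}
\le\sum_l\E Z_l^p+\Bigl(\sum_l\E Z_l\Bigr)^p .
\]
By~\eqref{eq:delta}, the conditional means of the sums in~\eqref{eq:three} are at
most $\delta_n\bar h(\bx_1,\bx_2)$, $\delta_n\bar h(\bx_2,\bx_1)$ and
$\delta_nk_0(\bx_1,\bx_2)$. The last bound uses
$W^n(\by|\bx_l)=Me^{n\tau}P_Y^{\otimes n}(\by)w_l$. Moreover,
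$k(i;j,l)^p\le\bar h(\bx_i,\bx_j)^{p-1}k(i;j,l)$, and averaging first over $\bx_l$
gives $M\,\E k(i;j,l)^p\le\delta_n\E\bar h^p$. By Lemma~\ref{lem:kernel},
$\|\nabla\|_p\dle\delta_n^{1/2}\|h\|_p$, and~\eqref{eq:rem} follows.
\end{proof}

\subsection{Lower bounds for the pair sum}

We first show that the mean of $h$ is dominated by exponentially rare pairs.

\begin{lemma}
\label{lem:J}
$J(Q^\circ)>0$.
\end{lemma}

\begin{proof}
The polytope $\calQ_\theta$ contains a strictly positive distribution, near
$Q^\dagger$. So the divergence minimizer $Q^\circ$ is strictly positive, and the
Karush--Kuhn--Tucker conditions give
\[
Q^\circ(x,x',y)=u(x)v(x')P_Y(y)e^{sg(x,y)+s'g(x',y)},
\]
where $s'\ge0$, $s\le1$, and $s<1$ only if $g(Q^\circ_{XY})=\theta$.

If $s'=0$, then $X'$ is independent of $Y$, contrary to~\eqref{eq:sparse}. Suppose
that $s\le0$, and let $\Pi=P_X\times Q^\circ_Y$. Then
$g(\Pi)<\theta=g(Q^\circ_{XY})$. Since $\Pi$ and $Q^\circ_{XY}$ have the same
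marginals,
\[
D(Q^\circ_{XY}\|\Pi)+D(\Pi\|Q^\circ_{XY})=s[g(Q^\circ_{XY})-g(\Pi)]\le0 .
\]
This forces $Q^\circ_{XY}=\Pi$, a contradiction. Thus $s,s'>0$.

If $J(Q^\circ)=0$, the matrix $T(x,x')=\sum_yP_Y(y)e^{sg(x,y)+s'g(x',y)}$ has rank
one, so $T(x,x')T(x',x)=T(x,x)T(x',x')$. H\"older's inequality
\[
T(x,x')\le T(x,x)^{s/(s+s')}\,T(x',x')^{s'/(s+s')}
\]
must then be an equality for all $x,x'$. So the rows of $W$ are proportional,
hence equal, and $g\equiv0$. But then the range~\eqref{eq:range} is empty.
\end{proof}

A variance bound does not suffice for part (iii), because the variance may come
from rare codebooks. We use two known facts about a multilinear polynomial $V$ of
degree two in independent uniform signs.
\begin{enumerate}[label=(P\arabic*)]
\item $\E V^4\le81(\E V^2)^2$ (Bonami's lemma~\cite[Ch.~9]{OD}). By the
Paley--Zygmund inequality, $\Pr\{V^2\ge\frac12\E V^2\}\ge1/324$.
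\item If $V$ has $r$ disjoint quadratic monomials whose coefficients are at least
$L$ in absolute value, then $V$ falls in any given interval of length $L$ with
probability at most $\psi(r)$. Here $\psi$ is universal and $\psi(r)\to0$ as
$r\to\infty$~\cite[Theorem~1.6]{MNV}.
\end{enumerate}
Let $\Phi(\bx,\bx')\dfn h(\bx,\bx')+h(\bx',\bx)$, so that
$U=\sum_{m<m'}\Phi(\bx_m,\bx_{m'})$. The use of two copies of the codebook below
is in the spirit of the decoupling argument of~\cite{CTV}.

\begin{lemma}
\label{lem:anti}
Let $t=t_n>0$ and $q=\Pr\{\Phi(\bx_1,\bx_2)\ge t\}$. If $M^2q\to\infty$ and
$\E\Phi=o(t)$, then $\Pr\{|U-\E U|\le\ell_n\}\to0$ whenever $\ell_n=o(tM\sqrt q)$.
\end{lemma}

\begin{proof}
Fix $r$, and take $2r$ disjoint groups of $N=\lfloor M/(2r)\rfloor$ indices. Draw
two independent codebooks $\{\bx_m^+\}$ and $\{\bx_m^-\}$, and uniform signs
$\sigma_1,\dots,\sigma_{2r}$. Let group $k$ take its codewords from the codebook
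with sign $\sigma_k$, and let leftover indices use $\bx_m^+$. The resulting
codebook has the law of $\calC$. Given the two codebooks, $U$ is a multilinear
polynomial of degree at most two in the signs. The coefficient of
$\sigma_1\sigma_2$ is $\frac14\sum c_{ij}$, summed over $i$ in group 1 and $j$ in
group 2, where
\[
c_{ij}=\Phi(\bx_i^+,\bx_j^+)+\Phi(\bx_i^-,\bx_j^-)
-\Phi(\bx_i^+,\bx_j^-)-\Phi(\bx_i^-,\bx_j^+).
\]
By (S) and Chebyshev's inequality, the number of pairs with
$\Phi(\bx_i^+,\bx_j^+)\ge t$ is $(1+o(1))N^2q$ in probability. By (S) and Markov's
inequality, the expected number of these pairs for which the two subtracted terms
add up to more than $t/2$ is at most $N^2q\cdot4\E\Phi/t=o(N^2q)$. So
$\sum c_{ij}^2\ge N^2qt^2/8$ with probability tending to one.

Now exchange $\bx_m^+$ and $\bx_m^-$ independently for each $m$, with probability
$\frac12$. This preserves the law of the two codebooks, and turns $\sum c_{ij}$
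into $\sum\varepsilon_i\varepsilon_jc_{ij}$ with independent uniform signs
$\varepsilon_m$. By (P1), for large $n$, the coefficient of $\sigma_1\sigma_2$ is
at least $tN\sqrt q/16\ge2\ell_n$ in absolute value with probability at least
$1/400$.

The coefficients of $\sigma_1\sigma_2,\dots,\sigma_{2r-1}\sigma_{2r}$ are i.i.d.
So at least $r/800$ of them are this large, except with probability $O(1/r)$.
Apply (P2), and let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Write $J^\circ=J(Q^\circ)$ and $\Gamma^\circ=\Gamma(Q^\circ)$.

\emph{Part (i).} Let $\beta_n^0=\sum_{\by}W^n(\by|\bx)b(\bx,\by)$. This number is
the same for all $\bx\in\calT(P_X)$, and $\beta_n^0\doteq e^{-n\EMD}$. Every
codebook has $\beta_n\le\beta_n^0$. By the union bound and~\eqref{eq:delta},
$\E\hat\beta_n\ge(1-\delta_n)\beta_n^0$. Hence $\E\beta_n=(1-o(1))\beta_n^0$.

By Lemma~\ref{lem:kernel}, $\E\Phi\doteq e^{-n(\Gamma^\circ+J^\circ)}$ and
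\[
\E\Phi^2\dge e^{-n(2\Gamma^\circ+J^\circ)}\doteq e^{nJ^\circ}(\E\Phi)^2 .
\]
Lemma~\ref{lem:J} therefore gives $\Var\Phi\doteq\E h^2\doteq e^{-2nF_2}$. By (S),
$\Var U=\binom M2\Var\Phi$. So~\eqref{eq:rem} with $p=2$ yields
$\Var\beta_n\doteq e^{-2nF_2}$, and the relative variance is $\doteq e^{-nG}$. Also
$\E h^2\le\beta_n^0\,\E\bar h\le(\beta_n^0)^2\delta_n/M$, which gives $G\ge R+\eta$.
The exponent $G$ is finite because $\calQ_\theta$ is non-empty.

To pass to logarithms we need a lower bound on $\beta_n$ for every codebook. We have
\[
\alpha_n\le\sum_m\sum_{\by}P_Y^{\otimes n}(\by)(a_m+w_mb_m)\le\delta_n<1,
\]
because the inner sum does not depend on $\bx_m$. So some $\by$ is not accepted,
and $\beta_n\ge e^{-cn}$ for a constant $c\ge1$, by the positivity of $W$. Thus
$\xi=\beta_n/\E\beta_n-1$ lies in $[e^{-cn}-1,1]$ for large $n$. The Jensen gap
equals $\E\{\xi-\log(1+\xi)\}$, and on this interval
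\begin{equation}
\tfrac14\xi^2\le\xi-\log(1+\xi)\le4cn\,\xi^2 .
\label{eq:log}
\end{equation}
This proves (i).

\emph{Part (ii).} Here $\theta<I(X;Y)=g(P_X\otimes W)$, so the minimizer $Q$ that
defines $\EMD$ has $g(Q)=\theta$, and $I_Q(X;Y)>R$ by~\eqref{eq:sparse}. After an
arbitrarily small perturbation of $Q$, a single codeword of joint type $Q$ with
$\by$ forces acceptance. Hence
\[
\E\alpha_n\dge e^{-n[\Dm(Q_Y)+I_Q(X;Y)-R]}=e^{-n[\Dc(Q)+g(Q)-R]}=e^{-n(\EMD+\tau)}.
\]
With~\eqref{eq:alphap}, this gives $\Var\alpha_n/(\E\alpha_n)^2\dle e^{-nG}$. Since
$\theta<\gmax$, every codebook accepts some $\by$, so $\alpha_n\ge e^{-cn}$. The
upper bound in~\eqref{eq:log} holds also for $\xi>1$, and (ii) follows.

\emph{Parts (iii) and (iv).} By (i), $\xi\to0$ in probability. So for (iii) it
suffices to show that $-\frac1n\log|\beta_n-\E\beta_n|\to F$ in probability.
By~\eqref{eq:minimax}, we can choose $p$ with $F_p=F$. Then~\eqref{eq:rem},
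\eqref{eq:Up} and Markov's inequality give the required upper bound on
$|\beta_n-\E\beta_n|$. By~\eqref{eq:rem}, it remains to show that
$|U-\E U|\ge Me^{-n(F+3\epsilon)}$ with probability tending to one, for every
small $\epsilon>0$.

Suppose first that $J^\circ>2R$. Evaluating the objectives at $Q^\circ$ gives
$F\le F_1$ and $F_2<F_1$, so $F=F_1>F_2$. Take $\epsilon<J^\circ-2R$. Almost
surely, for large $n$, no pair of codewords has a joint type with $J>2R+\epsilon$.
By the uniqueness of $Q^\circ$, the other types contribute an exponentially small
fraction of $\E U$. Markov's inequality now gives $U=o(\E U)$ almost surely.
Together with~\eqref{eq:rem} for $p=1$, this shows that
\[
\beta_n-\E\beta_n=(1+o(1))\,\E U/M\doteq e^{-nF_1}\quad\text{a.s.}
\]
This proves (iii) in this case. With Lemma~\ref{lem:J}, it also proves (iv).

Suppose next that $J^\circ\le2R$. Then $F\le\Gamma^\circ+\frac12J^\circ$. Moreover,
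$F$ is attained at a point with $J\le2R$: from a point with $J>2R$, we can move
towards $Q^\circ$ until $J=2R$ without increasing $\Gamma+J$. Mixing this minimizer
with a little of $Q^\dagger$, which has $J=0$, we obtain a $Q$ that satisfies both
constraints of $\calQ_\theta$ strictly, with
\[
J(Q)<2R,\qquad\Gamma(Q)+\tfrac12J(Q)\le F+\epsilon .
\]
Let $t=e^{-n[\Gamma(Q)+\epsilon]}$. Pairs of type $Q_{XX'}$ have $\Phi\ge t$ for
large $n$, so $q\dge e^{-nJ(Q)}$ and $M^2q\to\infty$. For $\epsilon<J^\circ/4$ we
have $\Gamma(Q)+\epsilon<\Gamma^\circ+J^\circ$, so $\E\Phi=o(t)$. Since
$t\sqrt q\dge e^{-n(F+2\epsilon)}$, Lemma~\ref{lem:anti} applies with
$\ell_n=Me^{-n(F+3\epsilon)}$. \qed

\section{Discussion of the Annealed--Quenched Equivalence}
\label{sec:disc}

In~\cite[Section~5]{Merhav}, the contrast with channel coding is attributed to the
independence of the terms of the likelihood sum. In the range~\eqref{eq:range},
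the proof above gives a more precise account. The leading term $\beta_n^0$ of the
MD probability involves one codeword, and the fixed composition makes it
deterministic. Randomness first enters through the pair sum $U$, which is a
weighted distance spectrum, like the union bound of channel coding.

This pair sum does behave as in channel coding. For $R<\frac12J(Q^\circ)$, its
mean is dominated by pairs that a typical code does not contain. In channel
coding, such pairs cause errors, so typical codes are better than average. Here
they help the detector, so typical codes are worse than average. The matched test
therefore does have a discrepancy between annealed and quenched exponents, but
only in a term that is exponentially smaller than $\beta_n$. We show next that
under mismatch, pairs of codewords can supply the leading term of $1-\beta_n$.

\section{Mismatched Detection}
\label{sec:mis}

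Let $\tilde W$ now be any positive channel, and let $\pi_n\dfn1-\beta_n$ be the
probability of detection. The function $\tilde\lambda$ of~\cite{Merhav} can be
written as
\[
\tilde\lambda(Q_{XY},R)=g(Q_{XY})-\min\{I_Q(X;Y),R\}.
\]
Define
\begin{align*}
E_1(\tau,R)&\dfn\min_{\tilde\lambda(Q_{XY},R)\ge\tau}\Dc(Q_{XY}),\\
E_2^{\rm a}(\tau,R)&\dfn\min_{\tilde\lambda(Q_{X'Y},R)\ge\tau}
\bigl\{\Dc(Q_{XY})+[I_Q(X';X,Y)-R]_+\bigr\},\\
E_2^{\rm q}(\tau,R)&\dfn\min_{\substack{\tilde\lambda(Q_{X'Y},R)\ge\tau\\ J(Q)\le2R}}
\bigl\{\Dc(Q_{XY})+[I_Q(X';X,Y)-R]_+\bigr\}.
\end{align*}
The largest value of $\tilde\lambda$ is $\max\{0,\gmax-R\}$. We call $\tau$
\emph{admissible} if it is below this value and differs from both $0$ and $\gmax-R$.

\begin{theorem}
\label{thm:power}
Let $W$ and $\tilde W$ be positive, let $R>0$, and let $\tau$ be admissible. Then
\[
-\frac1n\log\E\pi_n\to\min\{E_1,E_2^{\rm a}\},\qquad
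-\frac1n\log\pi_n\to\min\{E_1,E_2^{\rm q}\},
\]
where the second limit holds almost surely and in the mean.
\end{theorem}

\begin{proof}
We begin with the upper bounds on $\pi_n$. Let $N(Q_{XY}|\by)$ count the codewords
of joint type $Q_{XY}$ with $\by$, and fix $\epsilon>0$. By the Chernoff and union
bounds, except with doubly exponentially small probability,
\[
N(Q_{XY}|\by)\le e^{n([R-I_Q(X;Y)]_++\epsilon)}\quad\text{for all $\by$ and $Q_{XY}$.}
\]
On this event, for large $n$, $\by$ is accepted only if some codeword has a joint
type with $\by$ for which $\tilde\lambda\ge\tau-2\epsilon$. The transmitted
codeword does so with probability $\dle e^{-nE_1(\tau-2\epsilon,R)}$, for every
codebook. The probability that the transmitted codeword, some other codeword and
$\by$ have joint type $Q$ has ensemble mean
\begin{equation}
\dle e^{-n\Dc(Q_{XY})}\min\bigl\{1,e^{n[R-I_Q(X';X,Y)]}\bigr\}.
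\label{eq:union}
\end{equation}
Summing over $Q$ and letting $\epsilon\to0$ gives the annealed bound, by
compactness. Almost surely, for large $n$, no pair of codewords has
$J>2R+\epsilon$, so the corresponding types contribute nothing. By Markov's
inequality, each remaining type eventually contributes at most $e^{n\epsilon}$
times~\eqref{eq:union}. This gives the almost-sure bound.

For the lower bounds, let $Q$ be feasible for one of the three minimizations. Let
$Q'$ be the pair distribution that appears in its constraint
$\tilde\lambda\ge\tau$. There are two cases.

Suppose that $g(Q')<\theta$. Then $I_{Q'}<R$ and $\tau\le g(Q')-I_{Q'}\le0$, where
$I_{Q'}$ is the mutual information of $Q'$. By admissibility, $\tau<0$. Mix both
$Q'$ and $Q_{XY}$ with the same small amount of $P_X\otimes\tilde W$. By concavity,
we now have $g(Q')-I_{Q'}>\tau$, and still $I_{Q'}<R$. By the Chernoff and union
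bounds, except with doubly exponentially small probability, $N(Q'|\by)$ is at
least half its mean for all $\by\in\calT(Q_Y)$. All these $\by$ are then accepted,
so $\pi_n\dge e^{-n\Dc(Q_{XY})}$, both almost surely and on average.

Suppose instead that $g(Q')\ge\theta$. By admissibility, $\theta<\gmax$. Mix $Q$
with a little of a distribution whose corresponding pair marginal attains $\gmax$,
and under which, for a triple, $X$ is independent of $(X',Y)$. We may then assume
that $g(Q')>\theta$ and, in the case of $E_2^{\rm q}$, that $J(Q)<2R$. A single
codeword of joint type $Q'$ now forces acceptance. This settles the case of $E_1$.

For a triple, split the indices into two halves $\calA$ and $\calB$. With $m$
denoting the transmitted index, let
\[
Z=\one\{m\in\calA\}\cdot\#\{m'\in\calB:\ (\bx_m,\bx_{m'},\by)\text{ has type }Q\}.
\]
Let $\langle\cdot\rangle$ be the average over $(m,\by)$ for a fixed codebook, and
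let $\mu=e^{n[R-I_Q(X';X,Y)]}$. Given $m\in\calA$, $\bx_m$ and $\by$, the variable
$Z$ is binomial, so
\[
\E\langle Z\rangle\doteq e^{-n\Dc(Q_{XY})}\mu,\qquad
\E\langle Z^2\rangle\dle e^{-n\Dc(Q_{XY})}(\mu+\mu^2).
\]
By the Cauchy--Schwarz inequality,
$\E\pi_n\ge(\E\langle Z\rangle)^2/\E\langle Z^2\rangle$, which is the annealed
bound. Likewise, $\pi_n\ge\langle Z\rangle^2/\langle Z^2\rangle$. Now
$\langle Z\rangle$ is a constant multiple of the number of pairs in
$\calA\times\calB$ of joint type $Q_{XX'}$. By (S), this number is a sum of
pairwise independent indicators, and its mean is $\doteq e^{n[2R-J(Q)]}$. If
$J(Q)<2R$, the inequalities of Chebyshev and Markov show that, almost surely for
large $n$, $\langle Z\rangle\ge\frac12\E\langle Z\rangle$ and
$\langle Z^2\rangle\le e^{n\epsilon}\E\langle Z^2\rangle$. Letting $\epsilon$ and
the mixing weights tend to zero completes the almost-sure bound.

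Finally, for large $n$ every codebook accepts some $\by$. This is clear if
$\theta<\gmax$. If $\tau<0$, it holds because the total weight has mean
$e^{-n\tau}>1$ under $\tilde P_Y^{\otimes n}$. Hence $-\frac1n\log\pi_n$ is
uniformly bounded, and it converges also in the mean.
\end{proof}

We say that there is a \emph{gap} at $(\tau,R)$ if $R>0$, $\tau$ is admissible,
and the two limits in Theorem~\ref{thm:power} differ. Let
$\gamma_1\dfn g(P_X\otimes W)$ and $\gamma_0\dfn g(P_X\times P_Y)$. These are the
mean scores of the transmitted codeword and of an independent one.

\begin{proposition}
\label{prop:gap}
Let $W$ and $\tilde W$ be positive.
\begin{enumerate}[label=(\roman*)]
\item If $g(x,y)=s\log W(y|x)+u(x)+v(y)$ for some $s\ge0$ and functions $u,v$, then
there is no gap at any $(\tau,R)$. This includes the matched case.
\item If $\gamma_1<\gamma_0$, there is a gap on a non-empty open set of pairs $(\tau,R)$.
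\item For binary input and output alphabets, there is a gap at some $(\tau,R)$ if
and only if $\det W\cdot\det\tilde W<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $Q$ attain $E_2^{\rm a}$. We may assume that $X-Y-X'$ is a Markov chain,
since this minimizes $I_Q(X';X,Y)$ for given $Q_{XY}$ and $Q_{X'Y}$. If
$J(Q)\le2R$, then $E_2^{\rm q}=E_2^{\rm a}$. Otherwise, both $I_Q(X;Y)$ and
$I_Q(X';Y)$ exceed $R$, so $g(Q_{X'Y})\ge\theta$. We claim that then
$E_1\le E_2^{\rm a}$, which excludes a gap. This is clear if $g(Q_{XY})\ge\theta$.
If not, then $g(Q_{X'Y})>g(Q_{XY})$. The two distributions have the same
marginals, so $\log W$ has a larger mean under $Q_{X'Y}$ than under $Q_{XY}$.
Therefore
\[
E_1\le\Dc(Q_{X'Y})\le\Dc(Q_{XY})+I_Q(X';Y)-I_Q(X;Y)\le E_2^{\rm a}.
\]

(ii) Let $A(\theta)=\min\{\Gamma(Q)+J(Q):g(Q_{X'Y})\ge\theta\}$. This function is
convex and non-decreasing, and $E_2^{\rm a}(\tau,R)\le A(\tau+R)$
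by~\eqref{eq:sum}. The formulas for $E_1$ and $E_2^{\rm q}$ make sense for
$R\ge0$, and are lower semicontinuous in $(\tau,R)$ by compactness. This yields
the following criterion.
\begin{quote}
\textbf{(C)} Suppose that $\theta_0\le\gmax$, that $A(\theta_0)<E_1(\theta_0,0)$,
and that the unique minimizer for $A(\theta_0)$ has $J>0$. Then there is a gap at
all $(\tau,R)$ near $(\theta_0,0)$ with $R>0$, $\tau\ne0$ and $\tau+R<\gmax$.
\end{quote}
Indeed, uniqueness gives $A(\theta_0)<E_2^{\rm q}(\theta_0,0)$, and both strict
inequalities persist nearby.

For $s>0$, let $Q_s$ minimize $\Gamma(Q)+J(Q)-sg(Q_{X'Y})$, and let $\theta_s$ be
its value of $g(Q_{X'Y})$. Then $Q_s$ is the minimizer for $A(\theta_s)$. As
$s\to0$, it tends to $P_X(x)P_X(x')W(y|x)$, so $\theta_s\to\gamma_0$ and
$A(\theta_s)\to0$. Meanwhile, $E_1(\theta_s,0)$ stays bounded away from zero,
because $\gamma_1<\gamma_0$. By Lagrange multipliers, the $(X,X')$ marginal of
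$Q_s$ is a row and column scaling of
\[
T_s(x,x')=\sum_yW(y|x)e^{sg(x',y)} .
\]
If $J(Q_s)=0$, then $T_s$ has rank one. In that case $\log T_s(X,X)$ and
$\log T_s(X,X')$ have equal means for independent $X,X'\sim P_X$. But these means
differ by $s(\gamma_1-\gamma_0)+O(s^2)$. So $J(Q_s)>0$ for small $s$, and (C) applies.

(iii) If $\det W=0$, then $E_2^{\rm a}$ is attained with $X$ independent of
$(X',Y)$, and there is no gap. Otherwise, $g=s\log W+u+v$, where $s$ is the ratio
of the logarithmic cross-ratios of $\tilde W$ and $W$. It has the sign of
$\det W\cdot\det\tilde W$. If $s\ge0$, part (i) applies. If $s<0$, part (ii)
applies, because $\gamma_1-\gamma_0$ is $s$ times the symmetrized divergence
between $P_X\otimes W$ and $P_X\times P_Y$.
\end{proof}

\subsection{Examples}

\emph{An unbounded gap.} Let $P_X$ be uniform, $W=\mathrm{BSC}(\kappa)$ and
$\tilde W=\mathrm{BSC}(1-\kappa)$, with $0<\kappa<\frac12$. Let $h_{\rm b}$ be the
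binary entropy function. For $0<\tau<\gmax-R$, define $\delta\in(0,\frac12)$ by
\[
\theta=\log2+\delta\log\kappa+(1-\delta)\log(1-\kappa).
\]
The constraint $\tilde\lambda(Q_{X'Y},R)\ge\tau$ becomes $Q\{X'=Y\}\le\delta$, and
it implies $I_Q(X';Y)>R$. By Fano's inequality,
$E_2^{\rm a}=\log2-h_{\rm b}(\delta)-R$, which is also the FA exponent. It is
smaller than $E_1=D(1-\delta\|\kappa)$. The unique minimizer has
$Q\{X=X'\}=\kappa(1-\delta)+\delta(1-\kappa)$. So there is a gap exactly when
\[
2R<\log2-h_{\rm b}\bigl(\kappa(1-\delta)+\delta(1-\kappa)\bigr).
\]
At these rates, the ensemble average assigns the same acceptance exponent to both
hypotheses. For a typical code, however, the test accepts exponentially
\emph{less} often when a codeword is sent.

Now fix $R<\frac12\log2$, take $\delta=\kappa$, and let $\kappa\to0$. The annealed
exponent stays below $\log2$. Let $d\in(0,\frac12)$ solve
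$h_{\rm b}(d)=\log2-2R$. The constraint $J\le2R$ forces $Q\{X=X'\}\ge d$, and hence
$Q\{X\ne Y\}\ge d-\kappa$. Thus
\[
E_2^{\rm q}\ge(d-\kappa)\log(1/\kappa)-\log2 .
\]
Both this bound and $E_1$ tend to infinity, and so does the gap.

In~\cite[Section~6.1]{Merhav}, this mismatch is said to leave both error exponents
unchanged, because complementing all codewords preserves the ensemble. That
argument is valid under $\calH_0$. It fails under $\calH_1$, where the output
depends on the codebook: as we have just seen, $\pi_n\to0$ throughout
$0<\tau<I(X;Y)-R$.

\emph{A gap below the critical rate.} The phenomenon is not confined to detectors
that fail at every rate. The critical rate of~\cite[Proposition~1]{Merhav} can be
written as $R_{\rm c}=\min_{Q_Y=P_Y}\{I_Q(X;Y)+[\gamma_1-g(Q_{XY})]_+\}$, so it is
positive if $\gamma_1>\gamma_0$. This holds for a uniform input with
$W=\mathrm{BSC}(\kappa)\times\mathrm{BSC}(\kappa)$ and
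$\tilde W=\mathrm{BSC}(\kappa)\times\mathrm{BSC}(1-\kappa')$, where
$\kappa<\kappa'<\frac12$. At $\theta_0=\gmax$, the constraint makes $Y$ a bijective
function of $X'$. Hence
$A(\theta_0)=\log4<-\log[\kappa(1-\kappa)]=E_1(\theta_0,0)$, and the minimizer has
$J=I(X;Y)>0$. By (C), there is a gap at some rates below $R_{\rm c}$.

\emph{Leakage under the null hypothesis.} Keep the test matched to a channel $W$
with $I(X;Y)>0$. Suppose that under the null hypothesis a codeword reaches the
detector through
\[
V(y|x)=(1+\epsilon)P_Y(y)-\epsilon W(y|x),
\]
as in the two-channel model of~\cite{WM}. For $\epsilon=0$ this is $\calH_0$. For
small $\epsilon>0$, $V$ is a positive channel with output marginal $P_Y$. The FA
probability is then $\pi_n$ for the true channel $V$ and the assumed channel $W$,
and $\gamma_1-\gamma_0=-\epsilon[I(X;Y)-\gamma_0]<0$. By
Proposition~\ref{prop:gap}(ii), for every small $\epsilon>0$, the quenched and
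annealed FA exponents differ on an open set of pairs $(\tau,R)$.

\section{Conclusion}
\label{sec:conc}

For positive channels, pairs of codewords limit the annealed--quenched equivalence
of the soft-covering test in two ways. For the matched test at regular thresholds
in the range~\eqref{eq:range}, they produce an MD Jensen gap of exponential order
exactly $e^{-nG}$, and typical relative deviations of order $e^{-n(F-\EMD)}$.
Under mismatch they can dominate the probability of detection, whose quenched and
annealed exponents then differ.

Two questions about the matched test remain open. For the FA gap we have proved
only an upper bound. Its pair kernel has terms of both signs, and we have not
excluded cancellation between them. We have also not treated thresholds
$\tau\le\Delta_{\max}(R)$, where exponentially many codewords can take part in a
single decision.

\end{document}
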